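# Pareto Efficiency is Undecidable in Three-Player Indefinite Linear Quadratic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that no algorithm can decide whether a three-player linear quadratic differential game with indefinite state weights has a Pareto solution, or whether the zero control is Pareto efficient. This holds for unconstrained games with constant integer matrices, horizon $\pi/2$ and zero initial state, in which each player pays for his own control only. The dynamics and running costs can be fixed, so that only the terminal costs vary. In contrast, if every cost is positive definite in all controls, the Pareto efficient controls are the undominated members of an explicit finite-dimensional family, for any number of players and states. The same questions then reduce to the first-order theory of the real field with restricted exponential and trigonometric functions.

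**Keywords:** Cooperative Differential Games, Pareto Efficiency, LQ theory, Undecidability, Hilbert's Tenth Problem.
**JEL codes:** C61, C71, C73.

## 1 Introduction

This paper asks whether the Pareto efficient solutions of a linear quadratic (LQ) differential game can always be determined. There are $N$ players, who steer the system

$$\dot x(t)=Ax(t)+\sum_{i=1}^N B_iu_i(t)=:Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

with open-loop controls in $L^2[0,T]$. Player $i$ wishes to minimize

$$J_i(x_0,u):=\int_0^T\{x^\top Q_ix+2x^\top V_iu+u^\top R_iu\}\,dt+x^\top(T)Q_{iT}x(T). \tag{2}$$

All matrices are constant, and $Q_i$, $R_i$, $Q_{iT}$ are symmetric. The state weights $Q_i$ and $Q_{iT}$ may be indefinite. A control *dominates* another one if it gives no player a higher cost and some player a lower cost. An undominated control is *Pareto efficient*. Its cost vector is a *Pareto solution*, and these vectors form the *Pareto frontier*.

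We call the game *regular* if $R_i>0$ for all $i$. It has *own-control form* if

$$J_i(x_0,u)=\int_0^T\{x^\top Q_ix+u_i^\top u_i\}\,dt+x^\top(T)Q_{iT}x(T), \tag{3}$$

so that the players affect one another only through the state.

The usual way to look for Pareto solutions is to minimize weighted sums of the costs. Engwerda [7, 8] derived necessary conditions and sufficient conditions for efficiency. He used them to obtain an algorithm for regular games with a scalar state, and Reddy and Engwerda [18] did the same for an infinite horizon. Among the problems left open in [7] are non-scalar systems and games in which a player's cost does not involve the controls of the others.

Related problems suggest that these cases should be solvable. For finitely many decision variables, and hence in discrete time with a finite horizon, efficiency is decidable by Tarski's theorem. See [6, 10] for recent work on the geometry of that case. On an infinite horizon, with zero initial state and square integrable trajectories, either some control makes all costs negative or some weighted sum of the costs is nonnegative. This holds for any number of players [17, 21].

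We prove that in continuous time with a finite horizon there is no general algorithm. For every recursively enumerable set $S\subset\mathbb N$ we construct three-player games $\Gamma_s$, $s\in\mathbb N$, in own-control form, with integer matrices and with $T=\pi/2$, the horizon used in the LQ examples of [7]. If $s\notin S$, the zero control is Pareto efficient for $x_0=0$. If $s\in S$, there is no Pareto solution for any initial state (Theorem 3.2). So for this class of games no algorithmically checkable condition is both necessary and sufficient for efficiency. With four players and a nonzero initial state, efficiency remains undecidable when the sum of the costs is uniformly convex (Corollary 3.4).

We are not aware of an earlier undecidability result for unconstrained LQ differential games. The closest results we know concern Pareto domination in priced timed automata [9] and the stability of constrained model predictive control [13]. These involve discrete transitions or inequality constraints. See also the survey [2].

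Our reduction starts from Hilbert's tenth problem [16]. Using sines to carry that problem into analysis goes back to Richardson [19]. See [1] and [16, Chapter 9] for differential equations, and [11] for functions of one variable. Coding several integers by fractional parts of functions of one variable is familiar from generalized polynomials [12]. The one-variable constructions in [19, 11] put sines inside sines, which linear equations with constant coefficients do not provide. We use iterated square roots instead. A second ingredient is a terminal cost that lets three players choose the parameter of a linear boundary value problem.

Section 2 contains the arithmetic and analytic preparations. Section 3 constructs the games. Section 4 treats regular games and two-player games. It shows that Theorem 3.2 cannot hold for either class unless the theory of the real field with restricted exponential and trigonometric functions is undecidable. Section 5 concludes.

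## 2 Diophantine Equations and Networks of Integrators

In Sections 2 and 3, $T=\pi/2$. The letter $C$ denotes positive constants that do not depend on the control, on the real parameter $\lambda$, or on the integer $s$.

The first lemma is a quantitative version of the critical problem in [7, Example 3.8]. It lets a player choose a real number at no cost.

**Lemma 2.1** *Let $z(0)=0$, $\dot z\in L^2$ and $a:=z(T)$. Then*

$$\int_0^T\{\dot z^2-z^2\}\,dt\ \ge\ 3\int_0^T(z-a\sin t)^2dt,$$

*and the left-hand side vanishes for $z=a\sin t$.*

**Proof.** Put $\zeta:=z-a\sin t$, so that $\zeta(0)=\zeta(T)=0$. The left-hand side equals

$$\int_0^T\{\dot\zeta^2-\zeta^2\}\,dt+2a\,[\zeta\cos t]_0^T+a^2\int_0^T\cos 2t\,dt .$$

The last two terms vanish, and $\int\dot\zeta^2\ge4\int\zeta^2$ by Wirtinger's inequality. □

A *network* is a control system with zero initial state, built from finitely many objects of three kinds.

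* A *register* is a real state $z$ with $\dot z=v$, where $v$ is its own control. Its *value* is $z(T)$.
* A *line* of order $k\ge1$ is a complex-valued chain of integrators $y^{(k)}=z+w$. Here $z$ is one of the registers and $w$ is the line's own complex control. Its states are the real and imaginary parts of $y,\dots,y^{(k-1)}$. The line carries a *gain* $c\in\mathbb Z[\mathrm i]$, which must be real if $k=1$.
* A *relation* is a pair $(\ell,\ell')$ of linear forms in the terminal state, with integer coefficients.

For $\lambda\in\mathbb R$, the *residual* $E(\lambda,u)\ge0$ of a control $u$ is defined by

$$E(\lambda,u)^2:=\sum_{\rm registers}\int_0^T\{v^2-z^2\}\,dt+\sum_{\rm lines}\int_0^T|w-\lambda cy|^2dt+\sum_{\rm relations}(\ell-\lambda\ell')^2. \tag{4}$$

Every summand is nonnegative. So the residual of a network bounds the residual of each of its parts. The dynamics do not depend on $\lambda$.

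Let $\varphi:\mathbb R\to\mathbb R$ and $\beta:\mathbb R\to[1,\infty)$. A *module for $\varphi$ with error bound $\beta$* is a network with an *input* $a$, which is the value of one of its registers, and an *output* $b$, which is an integer linear form in the terminal state, such that:

**(M1)** for every $\lambda$ and every prescribed input there is a smooth control with $E(\lambda,u)=0$;

**(M2)** $|b-\varphi(\lambda)a|\le C\beta(\lambda)E(\lambda,u)$ for all $\lambda$ and $u$.

Let $\mathcal F$ be the set of continuous functions $\varphi$ with $|\varphi(\lambda)|\le Ce^{C|\lambda|}$ that have a module with an error bound of the form $e^{C|\lambda|}$. For an order $k$ and a gain $c$, let $Y_{k,c}(t)$, which also depends on $\lambda$, be the solution of

$$Y^{(k)}=\lambda cY+\sin t,\qquad Y(0)=\dots=Y^{(k-1)}(0)=0. \tag{5}$$

**Lemma 2.2** *$\mathcal F$ is a ring. It contains $1$, $\lambda$, and the real and imaginary parts of $Y^{(j)}_{k,c}(T)$ for $0\le j<k$.*

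**Proof.** For $\varphi=1$, take one register and $b=a$. For $\varphi=\lambda$, take two registers with values $a,b$ and the relation $(b,a)$. Both modules have error bound $1$.

Next take one register $z$, with value $a$, driving one line, and write $Y=Y_{k,c}$. The choice $z=a\sin t$, $y=aY$, $w=\lambda cy$ gives (M1). For an arbitrary control, $\Delta:=y-aY$ has zero initial data and satisfies

$$\Delta^{(k)}-\lambda c\Delta=(z-a\sin t)+(w-\lambda cy).$$

By Lemma 2.1 the right-hand side has $L^2$ norm at most $2E$. Gronwall's inequality gives $|\Delta^{(j)}(T)|\le Ce^{C|\lambda|}E$, and likewise $|Y^{(j)}(T)|\le Ce^{C|\lambda|}$. So we may take the real or imaginary part of $y^{(j)}(T)$ as output. For $k=1$ and $c=\pm1$, variation of constants gives the error bound $e^{|\lambda|T}$.

Finally, take disjoint modules for $\varphi_1,\varphi_2$, with inputs $a_1,a_2$, outputs $b_1,b_2$ and error bounds $\beta_1,\beta_2$. Use $a_1$ as the new input.

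* Adding the relation $(a_2-a_1,0)$ and taking the output $b_1\pm b_2$ gives a module for $\varphi_1\pm\varphi_2$.
* Adding instead the relation $(a_2-b_1,0)$ and taking the output $b_2$ gives a module for $\varphi_2\varphi_1$.

Property (M1) is inherited. By the triangle inequality, (M2) holds with the respective error bounds

$$\beta_1+\beta_2+|\varphi_2|\qquad\text{and}\qquad\beta_2+|\varphi_2|(1+\beta_1). \tag{6}$$

□

Since $Y_{2,0}(t)=t-\sin t$, the constant $\pi=2Y_{2,0}(T)+2$ belongs to $\mathcal F$. So do $\eta(\lambda)$ and $\eta(-\lambda)$, where

$$\eta(\lambda):=Y_{1,-1}(T)=\int_0^Te^{-\lambda(T-t)}\sin t\,dt=\frac{e^{-\lambda T}+\lambda}{1+\lambda^2}>0. \tag{7}$$

The next lemma will be used to absorb the exponential error bounds.

**Lemma 2.3** *Let $\Omega(\lambda):=2\cosh\lambda T$. For every integer $K\ge1$, the function $\Omega^K$ has a module with error bound $\Omega^K$.*

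**Proof.** By (6), $\varphi_1:=1+\lambda^2$ has a module with error bound $1+\lambda^2$. Similarly,

$$\varphi_2:=\eta(\lambda)+\eta(-\lambda)=\frac{\Omega(\lambda)}{1+\lambda^2}$$

has a module with error bound $e^{|\lambda|T}\le\Omega$. The second formula in (6) gives the claim for $K=1$, and then for all $K$ by induction. □

We now show that $\mathcal F$ contains functions that oscillate with $\lambda^{1/k}$.

**Lemma 2.4** *For every $k\ge4$ there are $Z,\tilde Z\in\mathcal F+\mathrm i\mathcal F$ with $|Z(\lambda)|\le Ce^{C|\lambda|^{1/k}}$ on $\mathbb R$ and with the following properties. As $\lambda\to+\infty$ we have $|Z|\to\infty$ and, with $\theta:=\lambda^{1/k}$,*

$$\frac{\operatorname{Im}\tilde Z}{|Z|}=\theta\sin\pi\theta+O(1/\lambda),\qquad\frac{\operatorname{Im}(\tilde ZZ)}{|Z|^2}=\theta\sin2\pi\theta+O(1/\lambda). \tag{8}$$

**Proof.** Let $\gamma:=k+2\mathrm i$, $c:=\gamma^k$, $Y:=Y_{k,c}$ and $\omega:=\ddot Y+Y$. Define

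$$Z:=\gamma^{k-1}\omega(T),\qquad\tilde Z:=\gamma^{k-2}\dot\omega(T).$$

As $k\ge4$, both belong to $\mathcal F+\mathrm i\mathcal F$ by Lemma 2.2.

By (5), $\omega^{(k)}=\lambda c\,\omega$, with $\omega(0)=\dots=\omega^{(k-2)}(0)=0$ and $\omega^{(k-1)}(0)=1$. Hence

$$\omega(t)=\sum_{m\ge0}\frac{(\lambda c)^m\,t^{km+k-1}}{(km+k-1)!}=\sum_{\zeta^k=1}\frac{e^{\zeta\gamma\theta t}}{k(\zeta\gamma\theta)^{k-1}},$$

where the second expression holds for $\lambda>0$. The series gives the growth bound on $Z$.

Since $0<\arg\gamma<\pi/k$, we have $\operatorname{Re}(\zeta\gamma)<\operatorname{Re}\gamma$ for every $k$th root of unity $\zeta\ne1$. Also $\gamma T=kT+\mathrm i\pi$. Put $r(\theta):=\theta^{1-k}e^{kT\theta}/k$. Then, for some $\kappa>0$,

$$Z=r(\theta)e^{\mathrm i\pi\theta}\big(1+O(e^{-\kappa\theta})\big),\qquad\tilde Z=\theta\,r(\theta)e^{\mathrm i\pi\theta}\big(1+O(e^{-\kappa\theta})\big).$$

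The remaining claims follow. □

We use the Davis–Putnam–Robinson–Matiyasevich theorem [16] in the following form. *For every recursively enumerable $S\subset\mathbb N$ there is a polynomial $P\in\mathbb Z[r_1,\dots,r_d]$ such that a natural number $s$ belongs to $S$ if and only if $P(r)=0$ for some $r\in\mathbb Z^d$ with $r_1=s$.*

**Theorem 2.5** *Let $S\subset\mathbb N$ be recursively enumerable. There are $F_0,F_1,F_2\in\mathcal F$ such that, for every $s\in\mathbb N$, the function*

$$F(s,\lambda):=F_0(\lambda)+sF_1(\lambda)+s^2F_2(\lambda)$$

*has a real zero if $s\in S$, and satisfies $F(s,\lambda)\ge1$ for all real $\lambda$ if $s\notin S$.*

**Proof.** Take $P$ as above and let $D:=\max(1,\deg P)$. The polynomial $\tilde P(\rho):=\pi^DP(\rho/\pi)$ has coefficients in $\mathbb Z[\pi]$.

For $j=0,\dots,d$ put $k_j:=2^{j+2}$ and, for $\lambda\ge1$, $\theta_j:=\lambda^{1/k_j}$. Thus $\theta_{j-1}=\theta_j^2$. Let $Z_j,\tilde Z_j$ be given by Lemma 2.4 with $k=k_j$, and let $L:=(D+3)k_d$. For large $\lambda$ define

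$$\chi_j:=\frac{\operatorname{Im}\tilde Z_j}{|Z_j|},\qquad\rho_j:=\frac{\operatorname{Im}(\tilde Z_jZ_j)}{|Z_j|^2},$$

$$\Theta(s,\lambda):=\lambda^{-2}\sum_{j=0}^d\chi_j^{2L}+(\rho_1-\pi s)^2+\tilde P(\rho_1,\dots,\rho_d)^2.$$

The coding rests on the following identity. If $\theta_j=m_j+\varepsilon_j$ with $m_j\in\mathbb Z$, then the integers $r_j:=m_{j-1}-m_j^2$, $j=1,\dots,d$, satisfy

$$r_j=2\theta_j\varepsilon_j-\varepsilon_j^2-\varepsilon_{j-1}. \tag{9}$$

*Step 1. There is $\Lambda\ge1$, independent of $s$, such that $\lambda\ge\Lambda$ and $\Theta(s,\lambda)<2$ imply $s\in S$.*

Suppose $\Theta(s,\lambda)<2$. Let $m_j$ be an integer nearest to $\theta_j$, and put $\delta:=1/L$. Then $|\chi_j|\le2\lambda^\delta$. Since $|\sin\pi\theta_j|\ge2|\varepsilon_j|$, (8) gives $\theta_j\varepsilon_j=O(\lambda^\delta)$. As $\theta_j\ge\theta_d=\lambda^{(D+3)\delta}$, it follows that $\varepsilon_j=O(\lambda^{-(D+2)\delta})$.

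By (8) and (9), for $j\ge1$,

$$\rho_j=2\pi\theta_j\varepsilon_j+O(\theta_j|\varepsilon_j|^3)+O(1/\lambda)=\pi r_j+O(\lambda^{-(D+2)\delta}).$$

Both $\rho_j$ and $r_j$ are $O(\lambda^\delta)$. The mean value theorem therefore gives

$$\tilde P(\rho)=\pi^DP(r)+O(\lambda^{-3\delta}).$$

None of the implied constants depends on $s$. Choose $\Lambda$ so that the last two error terms are below $1$ in absolute value for $\lambda\ge\Lambda$. Then $\pi|r_1-s|$ and $\pi^D|P(r)|$ are both less than $\sqrt2+1<\pi$. So the integers $r_1-s$ and $P(r)$ vanish, and $s\in S$.

*Step 2. If $s\in S$, then $\Theta(s,\lambda)\to0$ along some sequence $\lambda\to+\infty$.*

Fix $r\in\mathbb Z^d$ with $r_1=s$ and $P(r)=0$. Let the integer $m_d$ tend to infinity. Define $m_{j-1}:=m_j^2+r_j$ for $j=d,\dots,1$, and put $\lambda:=m_0^4$ and $\varepsilon_j:=\theta_j-m_j$.

Then $\varepsilon_0=0$, and (9) reads $\varepsilon_j(\theta_j+m_j)=r_j+\varepsilon_{j-1}$. By induction $\varepsilon_j\to0$ for all $j$. Hence $2\theta_j\varepsilon_j\to r_j$ for $j\ge1$. By (8), all $\chi_j$ stay bounded and $\rho_j\to\pi r_j$ for $j\ge1$. So $\Theta\to0$.

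*Step 3. Clearing denominators.*

Put $W:=\prod_{j=0}^d|Z_j|^{2L}\in\mathcal F$, and enlarge $\Lambda$ so that $W\ge1$ on $[\Lambda,\infty)$. The integer $L$ is even and $L\ge2D$. So after cancellation $\lambda^2W\Theta$ becomes a sum of squares of elements of $\mathcal F$. Call this sum $G(s,\lambda)$. It is defined and nonnegative for all real $\lambda$, and it is a quadratic polynomial in $s$ with coefficients in $\mathcal F$.

We have $\lambda^2W\le Ce^{C|\lambda|^{1/4}}$, while by (7) $\eta$ is positive and grows exponentially as $\lambda\to-\infty$. So there is a positive integer $M$ with $M\eta\ge1+\lambda^2W$ on $(-\infty,\Lambda]$. Define

$$F:=G-\lambda^2W+M\eta .$$

For every $s$ we have $F\ge1$ on $(-\infty,\Lambda]$. On $[\Lambda,\infty)$,

$$F=\lambda^2W(\Theta-1)+M\eta .$$

If $s\notin S$, this is at least $1$ by Step 1. If $s\in S$, it is negative somewhere by Step 2, because $\eta\to0$ as $\lambda\to+\infty$. By continuity $F(s,\cdot)$ then has a zero. □

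## 3 The Three-Player Case

Fix a recursively enumerable set $S$. We first turn Theorem 2.5 into an estimate that is uniform in $\lambda$.

**Lemma 3.1** *There are networks $\mathcal N_s$, $s\in\mathbb N$, each with a distinguished register of value $h$, and a constant $C_0$, such that:*

1. *if $s\in S$, there are $\lambda\in\mathbb R$ and a smooth control with $E(\lambda,u)=0$ and $h=1$;*
2. *if $s\notin S$, then $|h|\le C_0(1+s^2)E(\lambda,u)$ for all $\lambda$ and $u$.*

*The networks differ only in one relation, whose coefficients are integer polynomials in $s$.*

**Proof.** Take disjoint modules for $F_0,F_1,F_2$, with inputs $a_j$ and outputs $b_j$. Choose $K$ so that the functions $|F_j|$ and the error bounds of these modules are at most $C\Omega^K$. Add a module for $\Omega^K$ from Lemma 2.3, with input $h$ and output $a$. Finally add the relations

$$(a_j-a,\,0),\quad j=0,1,2,\qquad\text{and}\qquad(b_0+sb_1+s^2b_2,\,0).$$

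If $s\in S$, let $\lambda$ be a zero of $F(s,\cdot)$. Apply (M1) with $h=1$ and $a_j=\Omega(\lambda)^K$. By (M2), $a=a_j$ and $b_j=F_j(\lambda)a$. So the added relations contribute nothing to the residual.

For arbitrary $\lambda$ and $u$ we have $|b_j-F_j(\lambda)a|\le C\Omega^KE$. The last relation then gives

$$|F(s,\lambda)\,a|\le C(1+s^2)\Omega^KE.$$

If $s\notin S$, then $F\ge1$, so the same bound holds for $|a|$. Combine this with $|a-\Omega^Kh|\le C\Omega^KE$ and divide by $\Omega^K$. □

**Theorem 3.2** *Let $S\subset\mathbb N$ be recursively enumerable and $T=\pi/2$. There are integer matrices $A,B_1,B_2,B_3$ with $(A,B)$ controllable, symmetric integer matrices $Q_i$, and symmetric matrices $Q_{iT}(s)$ with entries in $\mathbb Z[s]$, such that the three-player games $\Gamma_s$ given by (1,3) have the following properties.*

1. *If $s\in S$, some smooth control $u$ satisfies $J_i(0,u)<0$ for $i=1,2,3$, and $\Gamma_s$ has no Pareto solution for any initial state.*
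2. *If $s\notin S$, the zero control is Pareto efficient for $x_0=0$.*

**Proof.** *The game.* Fix an integer $\mu_0\ge2(1+C_0)$ and put $\mu:=\mu_0(1+s^2)$. Enlarge $\mathcal N_s$ by two registers, with values $\sigma$ and $\tau$, and by the relation

$$(\mu\sigma-h,\ -\mu\tau). \tag{10}$$

Player 3 chooses all controls of the enlarged network, and we denote them by $u_3$. The squared residual (4) of this network equals $\Phi_0-2\lambda\Phi_1+\lambda^2\Phi_2$, where

$$\begin{aligned}
\Phi_0&:=\sum\int_0^T\{v^2-z^2\}\,dt+\sum\int_0^T|w|^2dt+\sum\ell^2,\\
\Phi_1&:=\sum\operatorname{Re}\int_0^T\overline{cy}\,w\,dt+\sum\ell\ell',\\
\Phi_2&:=\sum\int_0^T|cy|^2dt+\sum\ell'^2.
\end{aligned}$$

Players 1 and 2 each control one further register, $\dot z_i=u_i$, which is not part of the network. Put

$$p:=z_1(T),\qquad q:=z_2(T),\qquad\Pi_i:=\int_0^T\{u_i^2-z_i^2\}\,dt\ge0,\qquad\nu:=\sigma^2+\tau^2,$$

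$$K_0:=\Phi_0+2\tau p,\qquad K_1:=\Phi_1+\sigma p+\tau q,\qquad K_2:=\Phi_2+2\sigma q.$$

For $x_0=0$ the costs are

$$\begin{aligned}
J_1&:=\Pi_1+2(K_2+K_1)-\nu,\\
J_2&:=\Pi_2+2(K_2-K_1)-\nu,\\
J_3&:=K_0-K_2-\nu.
\end{aligned} \tag{11}$$

We check that these have the form (3). The controls enter $\Phi_0$ exactly through $\int u_3^\top u_3\,dt$, and they do not enter $\Phi_2$. To remove them from $\Phi_1$, substitute $w=y^{(k)}-z$ and use

$$2\operatorname{Re}\int_0^T\overline{cy}\,y^{(k)}dt=
\begin{cases}
c\,|y(T)|^2,&k=1,\\[1mm]
2\operatorname{Re}\big(\overline{cy(T)}\,y^{(k-1)}(T)\big)-2\operatorname{Re}\displaystyle\int_0^T\overline{c\dot y}\,y^{(k-1)}dt,&k\ge2.
\end{cases}$$

Every state term in (11) is now an integer multiple of the square of an integer linear form, or of twice a product of two such forms. So (11) has the form (3) with symmetric integer matrices. These matrices define $\Gamma_s$ for every $x_0$.

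The number $s$ occurs only in relations, hence only in the terminal costs. After the feedback that replaces $z+w$ by a new control, the system is a direct sum of chains of integrators. So it is controllable.

"**1.**" Take $\lambda$ and a control as in Lemma 3.1.1. Put

$$\sigma:=\frac1{\mu(1+\lambda^2)},\qquad\tau:=\lambda\sigma,$$

and let the two new registers of player 3 follow $\sigma\sin t$ and $\tau\sin t$. Relation (10) contributes $(\mu\sigma-1+\lambda\mu\tau)^2=0$ to the residual. Thus every summand in (4) vanishes, and

$$\Phi_0=\lambda^2\Phi_2,\qquad\Phi_1=\lambda\Phi_2.$$

Let players 1 and 2 choose $z_1=p\sin t$ and $z_2=q\sin t$, with $q:=-\Phi_2/(2\sigma)$ and $p:=\lambda q$. Then $\Pi_1=\Pi_2=0$ and $K_2=0$. Moreover $K_1=\lambda K_2=0$ and $K_0=\lambda^2K_2=0$. So the resulting control $u$ has $J_i(0,u)=-\nu<0$ for all $i$.

Now let $x_0$ and $\hat u$ be arbitrary. Each $J_i(x_0,\hat u+\xi u)$ is a quadratic polynomial in $\xi\in\mathbb R$ with leading coefficient $-\nu$. For large $\xi$, the control $\hat u+\xi u$ therefore dominates $\hat u$.

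"**2.**" Let $x_0=0$ and let $u$ satisfy $J_i\le0$ for all $i$. We must show that all three costs are zero. Use the values $\sigma,\tau$ produced by $u$ to define the weights

$$\alpha_1:=\tfrac14(\sigma-\tau)^2,\qquad\alpha_2:=\tfrac14(\sigma+\tau)^2,\qquad\alpha_3:=\sigma^2. \tag{12}$$

From (11),

$$\sum_i\alpha_iJ_i=\alpha_1\Pi_1+\alpha_2\Pi_2+\sigma^2K_0-2\sigma\tau K_1+\tau^2K_2-(\sigma^2+\tfrac12\nu)\nu .$$

The terms containing $p$ and $q$ cancel in $\sigma^2K_0-2\sigma\tau K_1+\tau^2K_2$. Therefore

$$0\ \ge\ \sum_i\alpha_iJ_i\ \ge\ \hat E^2-\tfrac32\nu^2,\qquad\text{where }\hat E^2:=\sigma^2\Phi_0-2\sigma\tau\Phi_1+\tau^2\Phi_2. \tag{13}$$

The quantity $\hat E^2$ is the sum of the nonnegative terms

$$\sigma^2\int_0^T\{v^2-z^2\}\,dt,\qquad\int_0^T|\sigma w-\tau cy|^2dt,\qquad(\sigma\ell-\tau\ell')^2.$$

Let $\hat E\ge0$ be its square root. Relation (10) gives $|\mu\nu-\sigma h|\le\hat E$.

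If $\sigma\ne0$, then $\hat E=|\sigma|\,E(\tau/\sigma,u_3)$, and Lemma 3.1.2 gives $|\sigma h|\le C_0(1+s^2)\hat E$. This inequality is trivial if $\sigma=0$. Hence

$$\mu\nu\le(1+C_0)(1+s^2)\hat E,$$

and so $\hat E\ge2\nu$. With (13) this forces $\nu=0$.

Thus $\sigma=\tau=0$ and $K_j=\Phi_j$. Then

$$J_1+J_2+4J_3=\Pi_1+\Pi_2+4\Phi_0\ge0.$$

Since each $J_i\le0$, all three vanish. □

The control in part 1 is smooth, and part 2 holds against all controls in $L^2$. So the theorem also holds for the piecewise continuous controls used in [7].

**Corollary 3.3** *Consider three-player games (1,3) with integer matrices, $T=\pi/2$ and $x_0=0$. None of the following questions can be decided by an algorithm.*

* **(a)** *Does a Pareto solution exist?*
* **(b)** *Is the zero control Pareto efficient?*
* **(c)** *Does some control give every player a negative cost?*

*This remains true for one fixed choice of $A$, $B_i$ and $Q_i$. Moreover, for (a) and for (b), the set of games with a positive answer is not recursively enumerable.*

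**Proof.** Take $S$ recursively enumerable but not recursive. The map $s\mapsto\Gamma_s$ is given by finitely many fixed integer polynomials, so it is computable. Questions (a) and (b) have a positive answer exactly when $s\notin S$, and (c) exactly when $s\in S$. The complement of $S$ is not recursively enumerable. □

In particular, every sound method that proves efficiency by a finite, algorithmically checkable certificate fails for some of these games. Approximation does not help either, since $\inf_u\max_iJ_i(0,u)$ equals $0$ for $s\notin S$ and $-\infty$ for $s\in S$.

With a fourth player, efficiency is undecidable even in games that have a Pareto solution for every initial state.

**Corollary 3.4** *Question (b) is undecidable for four-player games (1,3) with integer matrices, integer initial state and $T=\pi/2$, even if $J_1+\dots+J_4$ is known to be uniformly convex in $u$.*

**Proof.** Let $x$ and $u$ denote the state and control of $\Gamma_s$. Add two scalar states, with $\dot\xi=u_4$, $\xi(0)=0$ and $\dot\iota=0$, $\iota(0)=1$. Take $x(0)=0$ and define

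$$J_i':=J_i+\xi(T)^2,\quad i=1,2,3,\qquad J_4':=\int_0^T\{u_4^2+M|x|^2\}\,dt-2\iota(T)\xi(T).$$

Let $Q:=\sum_{i\le3}Q_i$ and $Q_T:=\sum_{i\le3}Q_{iT}(s)$. Then

$$x^\top(T)Q_Tx(T)=2\int_0^Tx^\top Q_T(Ax+Bu)\,dt\ \ge\ -\int_0^T\big\{\tfrac12|u|^2+2\big(\|Q_TA\|+\|Q_TB\|^2\big)|x|^2\big\}\,dt.$$

From $s$ we can compute an integer $M\ge\|Q\|+2\|Q_TA\|+2\|Q_TB\|^2$. For this $M$, the quadratic part of $\sum_iJ_i'$ is at least half the squared $L^2$ norm of $(u,u_4)$. So the sum is uniformly convex.

The zero control has zero costs. Suppose that $s\notin S$ and all $J_i'\le0$. Theorem 3.2 gives $J_1=J_2=J_3=0$, and so $\xi(T)=0$. Then $J_4'\ge0$, and all four costs vanish. Thus the zero control is efficient.

If $s\in S$, scale the control of Theorem 3.2 so that $J_i(0,u)=-2$. The control $(\varepsilon u,\varepsilon/T)$ gives $J_i'=-\varepsilon^2$ for $i\le3$ and $J_4'=-2\varepsilon+O(\varepsilon^2)$. For small $\varepsilon>0$ it dominates the zero control. □

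**Remark 3.5** After normalization, the weights (12) trace an ellipse inscribed in the unit simplex. By choosing $\sigma$ and $\tau$ the players select a point on it. The variables $p$ and $q$ then act as side payments that leave the corresponding weighted sum unchanged. Large solutions of the Diophantine equation correspond to large $\lambda=\tau/\sigma$, hence to points near the side $\alpha_3=0$. There the weighted control problem becomes singular. □

## 4 The Regular Case and the Two-Player Case

Let $T>0$ now be arbitrary. Let $\mathbb R_{\rm RE}$ be the ordered real field expanded by the restrictions of $\exp$, $\sin$ and $\cos$ to $[0,1]$. Every set definable in $\mathbb R_{\rm RE}$ has finitely many connected components [5].

Macintyre and Wilkie [14] state that Schanuel's conjecture implies the decidability of the first-order theory of $\mathbb R_{\rm RE}$. See [15, Theorem 8], which also notes that a complete proof for the trigonometric functions had not been published. The results below do not depend on this statement.

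We say that a game has *rational data* if its matrices and $x_0$ are rational and either $T$ or $T/\pi$ is rational.

Consider first a regular game. Add a fictitious player with cost $J_0:=\int_0^T|u|^2dt$. For $\alpha$ in the unit simplex of $\mathbb R^{N+1}$, let $Q,V,R,Q_T$ be the matrices of $\sum_{i=0}^N\alpha_iJ_i$. Note that $R>0$. Let $\mathcal E(x_0)$ be the set of controls

$$u=-R^{-1}(V^\top x+B^\top\psi)$$

for which, for some such $\alpha$,

$$\dot x=Ax+Bu,\quad\dot\psi=-Qx-Vu-A^\top\psi,\quad x(0)=x_0,\quad\psi(T)=Q_Tx(T). \tag{14}$$

This family is parameterized by $\alpha$ and $\psi(0)$. For $\alpha_0=0$, (14) is the necessary condition of [7]. The extra weight turns it into a complete test.

**Theorem 4.1** *Let the game (1,2) be regular, with $N$ and $n$ arbitrary.*

1. *For every control $u$ there is $u^*\in\mathcal E(x_0)$ with $J_i(x_0,u^*)\le J_i(x_0,u)$ for $i=1,\dots,N$.*
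2. *A control is Pareto efficient if and only if it belongs to $\mathcal E(x_0)$ and no member of $\mathcal E(x_0)$ dominates it.*
3. *The Pareto frontier is definable in $\mathbb R_{\rm RE}$, with the data as parameters. For rational data, each of the questions (a), (b), (c) can be translated effectively into a sentence of $\mathbb R_{\rm RE}$.*

**Proof.** "**1.**" Weak convergence of controls implies uniform convergence of states. Since $R_i>0$, each $J_i$ is weakly sequentially lower semicontinuous. So among the controls that are at least as good as $u$ for every player there is one, $u^*$, of minimal norm. By the Fritz John multiplier rule, $u^*$ is a stationary point of $\sum_{i=0}^N\alpha_iJ_i$ for some $\alpha$ in the simplex. This is (14).

"**2.**" An efficient control minimizes $J_1$ subject to upper bounds on the other costs [7, Lemma 2.2]. The same multiplier rule puts it in $\mathcal E(x_0)$. By part 1, any dominated control is dominated by a member of $\mathcal E(x_0)$.

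"**3.**" The number $\pi$ is definable, since $\pi/4$ is the only solution of $\sin t=\cos t$ in $[0,1]$. The matrix exponential is effectively definable on any given bounded set of matrices. Indeed, one quantifies over a complex Jordan decomposition and uses the addition formulas to extend the restricted functions to the required bounded range.

Write (14) as $\frac{d}{dt}(x,\psi)=G(\alpha)(x,\psi)$. Along its solutions, the running cost of player $i$ is a quadratic form in $(x,\psi)$, say with matrix $C_i(\alpha)$. Both $G$ and $C_i$ are rational in $\alpha$ and bounded on the simplex, with a computable bound if the data are rational. By Van Loan's formula [20],

$$\int_0^Te^{G^\top t}C_ie^{Gt}dt$$

equals $e^{G^\top T}$ times the upper right block of

$$\exp\left(T\begin{bmatrix}-G^\top&C_i\\0&G\end{bmatrix}\right).$$

Hence the terminal condition in (14) and the cost vector are definable in terms of $(\alpha,\psi(0))$. The same formula, with $A$ in place of $G$, gives the cost of the zero control. By parts 1 and 2, the frontier and the three questions are expressed by quantifying over these finitely many parameters. □

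For two players, weighted sums suffice even in singular games. The first part of the next theorem is a standard consequence of Dines' theorem [4], which says that the joint range of two real quadratic forms is a convex cone.

**Theorem 4.2** *Let $N=2$.*

1. *In the game (1,2), a control is Pareto efficient if and only if it minimizes $\alpha J_1+(1-\alpha)J_2$ for some $\alpha\in(0,1)$, or it minimizes one cost and is best for the other player among those minimizers.*
2. *For games (1,3) with rational data and $x_0=0$, question (c) is decidable with an oracle for the theory of $\mathbb R_{\rm RE}$.*

**Proof.** Dines' theorem holds on any real vector space, since it can be applied to the span of two vectors. Separating the joint range from the open negative quadrant gives the following alternative. Either some vector makes both forms negative, or a convex combination of the forms is nonnegative.

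"**1.**" Sufficiency is immediate. Let $\hat u$ be efficient, and write

$$J_i(x_0,\hat u+v)-J_i(x_0,\hat u)=l_i(v)+J_i(0,v),$$

with $l_i$ linear. Consider the quadratic forms $\xi\,l_i(v)+J_i(0,v)$ in $(\xi,v)\in\mathbb R\times L^2$. If both were negative at some point, we could take $\xi\ne0$ by continuity. Then $\hat u+v/\xi$ would dominate $\hat u$.

So a convex combination of these forms is nonnegative. Setting $\xi=1$ shows that $\hat u$ minimizes a weighted sum. If one weight is zero, efficiency gives the second alternative in the statement.

"**2.**" We must decide whether $H_\alpha:=\alpha J_1(0,\cdot)+(1-\alpha)J_2(0,\cdot)$ is nonnegative for some $\alpha\in[0,1]$.

First we decide nonnegativity of a single form $H$ of type (2) with zero initial state and rational data. We use the classical reduction of singular problems [3], with induction on the total number of states and controls. If there are no controls, then $H=0$. If $R$ has a negative eigenvalue, rapidly oscillating controls make $H$ negative. If $R>0$, we apply Theorem 4.1 with $N=1$.

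In the remaining case, a rational change of coordinates produces a scalar control $u_0$ whose row and column in $R$ vanish. Let $b$ and $g$ be the corresponding columns of $B$ and $V$.

If $b=0$, then $H$ is affine in $u_0$. Nonnegativity requires $g$ to be orthogonal to the reachable subspace, and in that case $u_0$ can be deleted.

If $b\ne0$, choose rational state coordinates in which $b$ is the first unit vector. Express $u_0$ through $\dot x_1$, and remove $\dot x_1$ from $H$ by integrating by parts. The pairs $(x_1(\cdot),x_1(T))$ are dense in $L^2\times\mathbb R$, and $H$ is now continuous in that topology. So $x_1$ becomes a control for the other states, and $x_1(T)$ becomes a free parameter. Minimize the terminal form over this parameter. Either it is unbounded below at some reachable state, which is a question of linear algebra, or we obtain a form of type (2) with one state fewer.

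Apply this procedure to $H_0$ and $H_1$. If one of them is nonnegative, we are done. Otherwise, search the polynomial controls with rational coefficients until each of the two forms is seen to take a negative value. These two controls yield a rational $\delta\in(0,\frac12)$ such that $H_\alpha$ takes a negative value whenever $\alpha\notin[\delta,1-\delta]$.

On $[\delta,1-\delta]$ the control weight of $H_\alpha$ is at least $\delta I$. So the formula constructed in Theorem 4.1.3 applies uniformly in $\alpha$, and one further sentence settles the question. □

Thus an analogue of Theorem 3.2 for regular games, or for two players, would make the theory of $\mathbb R_{\rm RE}$ undecidable.

The last example shows that, even for regular games, weighted sums do not suffice once there are three players and two states. In particular, the existence criterion of [7, Theorem 3.9] does not extend to that case.

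**Example 4.3** Let $T=\pi/2$, $u=(u_1,u_2,u_3)$, $\dot x_1=u_1$ and $\dot x_2=u_2$. Put $f_1(x):=x_1^2-x_2^2$, $f_2(x):=2x_1x_2$, $f_3:=-f_1-f_2$, and

$$J_i:=\int_0^T\{|u|^2-|x|^2\}\,dt+3f_i(x(T))-|x(T)|^2.$$

Since $f_1^2+f_2^2=|x|^4$, we have $\max_if_i\ge|x|^2/\sqrt5$. By Lemma 2.1 it follows that $\max_iJ_i(0,v)>0$ for every $v\ne0$.

For any $x_0$, the set of controls that are at least as good as the zero control for all players is bounded. Otherwise, normalizing an unbounded sequence in it gives unit vectors $v_k$ with a weak limit $v$ and with $\limsup_kJ_i(0,v_k)\le0$ for all $i$. Lower semicontinuity forces $v=0$. But then $J_i(0,v_k)\to1$, a contradiction. So $J_1+J_2+J_3$ attains its minimum on this set, and any minimizer is Pareto efficient.

On the other hand, for $v=(a_1\cos t,a_2\cos t,0)$, every convex combination of the $J_i(0,v)$ is a quadratic form in $(a_1,a_2)$ with trace $-2$. So every initial state has a Pareto solution, while every weighted sum is unbounded below. □

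## 5 Concluding Remarks

We showed that the existence of a Pareto solution and the efficiency of the zero control are undecidable for three-player indefinite LQ games in own-control form, with integer matrices and horizon $\pi/2$. So the scalar algorithm of [7] has no extension that covers these games. For regular games of any size we gave a necessary and sufficient condition for efficiency in finitely many parameters. For two players, weighted sums with a tie-break give all efficient controls.

Several questions remain open.

* Our three-player construction uses the horizon $\pi/2$ to make its oscillations detect integers. Rescaling time only moves $\pi$ into the matrices. We do not know whether the result holds when both the horizon and the matrices are rational.
* The state dimension in Corollary 3.3 is fixed but very large. We do not know the smallest dimension for which undecidability occurs.
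* We do not know whether three players suffice in Corollary 3.4.
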